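# STABLE SELECTION OF APPROXIMATE EQUILIBRIA IN COMPLETE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the equilibrium version of Ekeland's variational principle due to Amini-Harandi, Ansari and Farajzadeh. Consider bifunctions that satisfy their hypotheses, with a common lower bound, and that are Lipschitz, in the uniform distance, in a parameter from a separable metric space. After an arbitrarily small increase of the constant in the second Ekeland inequality, the Ekeland points admit a random selection that is almost surely continuous at each given parameter. No convexity, compactness or semicontinuity is added, and the original principle follows as a corollary. If the parameter space or the underlying set is doubling, we obtain a tail estimate with a suitable multiple of any concave modulus $\omega$ such that $\int_0^1dt/\omega(t)<\infty$. For doubling parameter spaces and arbitrary complete underlying sets, this condition is also necessary, and the dependence of the estimate on the dimension has the optimal order.

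*2020 Mathematics Subject Classification:* 58E30, 49J53, 49K40, 54C65.

*Key words and phrases:* Equilibrium problem, Ekeland's variational principle, Random selection, Modulus of continuity, Doubling metric spaces.

## 1. INTRODUCTION

Given a nonempty set $D$ and a bifunction $f$ on $D\times D$, the equilibrium problem asks for a point $\bar x\in D$ with

$$\text{(EP)}\qquad f(\bar x,y)\ge 0,\quad\forall y\in D.$$

Minimization problems, variational inequalities and Nash equilibrium problems can all be written in this form. When convexity is absent, a standard tool is Ekeland's principle [10], which was extended to bifunctions by Oettli and Théra [18] and by Bianchi, Kassay and Pini [5]. Amini-Harandi, Ansari and Farajzadeh replaced the semicontinuity used there by the closedness of certain level sets.

**Theorem A** [2, Theorem 2.1]. *Let $D$ be a nonempty closed subset of a complete metric space $(M,d)$, and let $\varepsilon>0$. Suppose that $f:D\times D\to\mathbb R$ vanishes on the diagonal and satisfies the triangle inequality, and that $F(x)=\{y\in D:f(x,y)+\varepsilon d(x,y)\le0\}$ is closed for each $x\in D$. If $f(x_0,\cdot)$ is bounded below, then some $\bar x\in F(x_0)$ satisfies $F(\bar x)=\{\bar x\}$.*

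Later work has weakened these hypotheses. We mention Castellani and Giuli [8] and Bao and Gutiérrez [4] for cyclically antimonotone bifunctions, and the abstract principles in [14, 15]. These results concern one problem at a time. Here we strengthen the conclusion instead, and ask how regularly $\bar x$ can be made to depend on $f$.

Attouch and Riahi [3] studied the convergence of sets of Ekeland points under perturbation of the function. The closest results to ours are the parametric principles of Georgiev [12, 13], Veselý [19], and Deville and Procházka [9]. They give minimizers that depend continuously on a parameter, for convex functions on Banach spaces. Without convexity, a continuous choice can fail even on a two-point set (Example 2.1). We show that randomization overcomes this obstruction in every complete metric space. To our knowledge, neither this fact nor the threshold for the modulus of continuity has been established before.

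Several ideas in the proof are borrowed. The descent step is the usual one [2, 10]. The use of a random threshold with random priorities comes from the partitions of Calinescu, Karloff and Rabani [6], and its logarithmic estimate from [11, 17]. Lee and Naor [16] used random partitions as a substitute for Lipschitz retractions; see also [7]. The point-finite covers of Step 1 are in the spirit of Aharoni [1].

In Section 2, we prove the selection theorem and deduce Theorem A, Hölder estimates and a deterministic version. In Section 3, we show that the integral condition and the linear dependence on the dimension cannot be improved for doubling parameter spaces.

## 2. SELECTION RESULTS FOR EQUILIBRIA ON COMPLETE SETS

We write $B(x,r)$ for a closed ball. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Thus $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

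A metric space has *doubling dimension at most* $m$, where $m\ge1$, if each ball can be covered by at most $2^m$ balls of half the radius. In that case a ball of radius $r$ contains at most $2^{jm}$ points whose mutual distances exceed $2^{1-j}r$. The space is *doubling* if such an $m$ exists.

A *random selection* is a jointly measurable map $(p,\theta)\mapsto\bar x_p(\theta)$ from $P\times\Theta$ into a separable subset of $D$, where $(\Theta,\Pr)$ is a probability space. We usually omit $\theta$.

**Theorem 2.1.** *Let $D$ be a nonempty closed subset of a complete metric space $(M,d)$, and let $(P,\rho)$ be a separable metric space. Let $x_0\in D$ and $\varepsilon,\eta>0$. Assume that the bifunctions $f_p:D\times D\to\mathbb R\cup\{+\infty\}$ satisfy, for all $p,q\in P$ and $x,y,z\in D$:*

(i) $F_p(x):=\{y\in D:f_p(x,y)+\varepsilon d(x,y)\le0\}$ *is closed;*

(ii) $f_p(x,x)=0$;

(iii) $f_p(x,z)\le f_p(x,y)+f_p(y,z)$;

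(iv) $f_p(x_0,y)+\varepsilon d(x_0,y)\ge-\eta$;

(v) $f_p(x,y)\le f_q(x,y)+\rho(p,q)$.

*Let $\lambda>\varepsilon$, and let $\omega$ be a modulus such that*

$$6\int_0^\eta\frac{dt}{\omega(t)}<\lambda-\varepsilon.\tag{2.1}$$

*Then there is a random selection with the following properties.*

(a) *For every $p\in P$ and every $\theta\in\Theta$,*

$$\begin{cases}f_p(x_0,\bar x_p)+\varepsilon d(x_0,\bar x_p)\le0,\\ f_p(\bar x_p,y)+\lambda d(\bar x_p,y)>0,\quad\forall y\in D,\ y\ne\bar x_p.\end{cases}\tag{2.2}$$

(b) *For each $p\in P$, the map $q\mapsto\bar x_q$ is almost surely continuous at $p$.*

*If $P$ or $D$ has doubling dimension at most $m$, then the selection can be chosen to satisfy also:*

(c) *For each $p\in P$ and $\delta,t>0$, outside an event of probability at most $400\,m\delta/t$,*

$$d(\bar x_p,\bar x_q)\le\omega(t),\quad\forall q\in B(p,\delta).$$

Whatever $\lambda>\varepsilon$ is, (2.1) holds for a large multiple of any modulus with $\int_0^1dt/\omega(t)<\infty$, such as $\sqrt t$.

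*Proof.* For $n\ge0$, put

$$t_n=2^{-n}\eta,\quad a_n=\frac{t_n}6,\quad R_n=\frac{\omega(t_n)}3,\qquad \mu_0=\varepsilon,\quad\mu_{n+1}=\mu_n+\frac{t_n}{R_n}.$$

Then $R_n\to0$ and $R_n\le2R_{n+1}$. Since $t_n/\omega(t_n)\le2\int_{t_{n+1}}^{t_n}dt/\omega(t)$, condition (2.1) shows that $\mu_n$ increases to some $\mu<\lambda$. Define

$$e_p(x,s)=\sup_{y\in D}\{-f_p(x,y)-s\,d(x,y)\}\in[0,+\infty].$$

This quantity is nonincreasing in $s$. By (iv) and (v),

$$e_p(x_0,\mu_0)\le t_0,\qquad e_p(x,s)\le e_q(x,s)+\rho(p,q).\tag{2.3}$$

**Step 1. Coding the parameters.** For $n\ge1$, let $P_n$ be a maximal subset of $P$ with mutual distances at least $a_n$. It is countable. Enumerate it, and write $q'\prec q$ if $q'$ precedes $q$. For $q\in P_n$ and $p\in P$, set

$$h_n(q,p)=\min\Big\{3a_n-\rho(p,q),\ \min_{q'\prec q}\rho(p,q')-a_n\Big\},$$

with $\min\emptyset=+\infty$. This function is 1-Lipschitz in $p$. The first $q\in P_n$ with $\rho(p,q)\le2a_n$ satisfies

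$$h_n(q,p)\ge a_n.\tag{2.4}$$

The set $Q_n(p)=\{q\in P_n:h_n(q,p)\ge0\}$ lies in $B(p,3a_n)=B(p,t_n/2)$. It is finite: some $q^*\in P_n$ has $\rho(p,q^*)<a_n$, and $h_n(q,p)<0$ for every $q$ after $q^*$.

A *word* of length $n\ge0$ is an element $w=(q_1,\dots,q_n)$ of $P_1\times\dots\times P_n$. We write $w|k$ for its initial segment of length $k$, and put

$$h(w,p)=\min_{1\le k\le n}h_k(q_k,p).$$

Call $w$ *$p$-admissible* if $h(w,p)\ge0$. For each $p$, only finitely many words of a given length are $p$-admissible.

**Step 2. A tree of descents.** We attach a point $x(w)\in D$ to each word, starting with $x(\emptyset)=x_0$. For a word $w$ of length $n\ge1$ with last letter $q$, write $x=x(w|n-1)$. We require that

$$e_q(x(w),\mu_n)\le t_n/2,\tag{2.5}$$

and that

$$x(w)=x\quad\text{or}\quad f_q(x,x(w))+\mu_nd(x,x(w))\le-t_n/2.\tag{2.6}$$

The number $e=e_q(x,\mu_n)$ is finite, by (2.3) and, if $n>1$, by (2.5) at the preceding level. If $e\le t_n/2$, take $x(w)=x$. Otherwise take for $x(w)$ a point $y$ with

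$$-f_q(x,y)-\mu_nd(x,y)\ge\max\{t_n/2,\ e-t_n/2\}.$$

Then (2.6) holds. By (iii), for every $z\in D$,

$$-f_q(y,z)-\mu_nd(y,z)\le e+f_q(x,y)+\mu_nd(x,y)\le t_n/2,$$

which is (2.5).

Let $w$ be $p$-admissible of length $n$, and write $x_k=x(w|k)$. Since $\rho(p,q_k)\le t_k/2$, it follows from (2.3), (2.5), (2.6), (ii) and (v) that

$$e_p(x_k,\mu_k)\le t_k\quad(0\le k\le n),\qquad f_p(x_{k-1},x_k)+\mu_kd(x_{k-1},x_k)\le0\quad(1\le k\le n).$$

By (iii), $f_p(x_k,x_n)+\mu_{k+1}d(x_k,x_n)\le0$ for $k<n$. Hence

$$(\mu_{k+1}-\mu_k)\,d(x_k,x_n)\le e_p(x_k,\mu_k)\le t_k.$$

We conclude that

$$x_n\in F_p(x_k),\qquad d(x_k,x_n)\le R_k\qquad(0\le k\le n).\tag{2.7}$$

Now consider an infinite word all of whose initial segments are $p$-admissible. By (2.7), the corresponding points $x_k$ converge to some $z\in D$, with $d(x_k,z)\le R_k$. By (i), $z\in F_p(x_k)$ for all $k\ge0$. In particular $f_p(x_k,z)\le0$, so (iii) gives

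$$f_p(z,y)\ge f_p(x_k,y)\ge-\mu_kd(x_k,y)-t_k,\quad\forall y\in D.$$

Letting $k\to\infty$, we get $f_p(z,y)\ge-\mu\,d(z,y)$. Since $\mu<\lambda$ and $z\in F_p(x_0)$, the point $z$ satisfies (2.2).

**Step 3. Grouping the words.** We partition the words of each length $n$ into classes, in such a way that

$$d(x(w),x(w'))\le R_n\quad\text{whenever $w,w'$ are in the same class.}\tag{2.8}$$

For a class $C$ of length $n-1$ and $u\ge0$, let $A(C,p,u)$ be the set of classes of length $n$ that contain a word $w$ with $w|n-1\in C$ and $h(w,p)\ge u$. We also need a bound

$$|A(C,p,0)|\le N_n(p)<\infty$$

that does not depend on $C$. We use the second construction below when the dimension hypothesis is made on $D$, and the first one otherwise.

*Case 1.* Let the classes be singletons, and take $N_n(p)=|Q_n(p)|$. If $P$ has doubling dimension at most $m$, then $N_n(p)\le8^m$, because $Q_n(p)$ lies in $B(p,3a_n)$ and its mutual distances are at least $a_n$.

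*Case 2.* Suppose that $D$ has doubling dimension at most $m$. For $k\ge0$, choose a maximal set $Z_k\subset D$ with mutual distances at least $R_k/2$, and a map $\pi_k:D\to Z_k$ with $d(x,\pi_kx)<R_k/2$. Put two words $w,w'$ of length $n$ in the same class if

$$\pi_kx(w|k)=\pi_kx(w'|k),\qquad 0\le k\le n.$$

Then (2.8) holds. If $w$ is $p$-admissible and $w|n-1\in C$, then (2.7) gives

$$d\big(\pi_nx(w),\pi_{n-1}x(w|n-1)\big)\le R_n/2+R_{n-1}+R_{n-1}/2\le4R_n.$$

The point $\pi_{n-1}x(w|n-1)$ depends only on $C$, and the class of $w$ is determined by $C$ and $\pi_nx(w)\in Z_n$. So we may take $N_n(p)=32^m$.

**Step 4. The selection.** Take independent random variables $U_n$, uniform on $[a_n/2,a_n]$ for $n\ge1$, and $\xi_C$, uniform on $[0,1]$ for each class $C$. There are countably many classes, so we may discard the null event on which two of the $\xi_C$ coincide. Let $C_0(p)=\{\emptyset\}$, and let

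$$C_n(p)=\text{the element of }A(C_{n-1}(p),p,U_n)\text{ with the least value of }\xi.$$

This is well defined. Indeed, $C_{n-1}(p)$ contains a word $v$ with $h(v,p)\ge a_n$. This is trivial for $n=1$, and follows from $U_{n-1}\ge a_n$ for $n>1$. Extending $v$ by a letter as in (2.4), we obtain

$$A(C_{n-1}(p),p,a_n)\ne\emptyset.\tag{2.9}$$

For each $n$, the $p$-admissible words in $C_n(p)$ form a finite nonempty set. Deleting the last letter maps this set into the corresponding set for $n-1$. By König's lemma, there is an infinite word whose initial segment of length $n$ is $p$-admissible and lies in $C_n(p)$, for every $n$. Let $\bar x_p$ be the limit given by Step 2. Then (a) holds.

Fix a representative $w_C$ of each class $C$. By (2.8), $\bar x_p=\lim_nx(w_{C_n(p)})$. The maps $C_n$ take countably many values and are jointly measurable in $(p,\theta)$, since they are defined by countably many inequalities between measurable functions. Thus $\bar x_p$ is a random selection. Moreover, by (2.7) and (2.8),

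$$C_n(p)=C_n(q)\ \Longrightarrow\ d(\bar x_p,\bar x_q)\le3R_n=\omega(t_n).\tag{2.10}$$

**Step 5. Stability.** Fix $p$ and $n\ge1$. Let $0<\delta\le a_n/2$, and write $C=C_{n-1}(p)$. Let $G_n(p,\delta)$ be the event that $U_n+\delta\le a_n$ and that the element of $A(C,p,U_n-\delta)$ with the least $\xi$ belongs to $A(C,p,U_n+\delta)$.

Since $h(w,\cdot)$ is 1-Lipschitz,

$$A(C,p,U_n+\delta)\subset A(C,q,U_n)\subset A(C,p,U_n-\delta),\quad\forall q\in B(p,\delta).$$

For $\delta\le a_k/2$, it follows by induction that on $G_1(p,\delta)\cap\dots\cap G_k(p,\delta)$ we have $C_k(q)=C_k(p)$ for all $q\in B(p,\delta)$. By (2.10), on this event

$$d(\bar x_p,\bar x_q)\le\omega(t_k),\quad\forall q\in B(p,\delta).\tag{2.11}$$

To estimate the probability of $G_n(p,\delta)$, condition on the random variables of the levels below $n$. This fixes $C$. The function $N(u)=|A(C,p,u)|$ is nonincreasing, and $1\le N(u)\le N_n(p)$ on $[0,a_n]$ by (2.9). Given also $U_n=u\le a_n-\delta$, the event fails with probability

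$$1-\frac{N(u+\delta)}{N(u-\delta)}\le\log N(u-\delta)-\log N(u+\delta).$$

The integral of the right side over $[a_n/2,a_n-\delta]$ is at most

$$\int_{a_n/2-\delta}^{a_n/2+\delta}\log N(u)\,du\le2\delta\log N_n(p).$$

Adding the probability $2\delta/a_n$ that $U_n>a_n-\delta$, we find

$$\Pr\big(G_n(p,\delta)^c\big)\le\frac{12\,\delta}{t_n}\big(1+2\log N_n(p)\big).\tag{2.12}$$

For fixed $k$, the probability of $\bigcap_{n\le k}G_n(p,1/j)$ therefore tends to $1$ as $j\to\infty$. So, almost surely, for every $k$ this event occurs for some $j$. By (2.11), this proves (b).

Under either dimension hypothesis, $N_n(p)\le32^m$, and hence $1+2\log N_n(p)\le8m$. Summing (2.12) gives

$$\Pr\Big(\bigcup_{n\le k}G_n(p,\delta)^c\Big)\le\frac{192\,m\delta}{t_k},\qquad 0<\delta\le a_k/2.\tag{2.13}$$

If $t\ge\eta$, then (c) follows from (2.10) with $n=0$. Otherwise choose $k\ge1$ with $t_k\le t<2t_k$. We may assume $\delta\le t/400$, since (c) is trivial for larger $\delta$. Then $\delta\le a_k/2$, and (c) follows from (2.11) and (2.13). ∎

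**Remark 2.1.** Theorem 2.1 implies Theorem A, with the same constant in both inequalities. Given $f$ as in Theorem A, put $g(x,y)=2f(x,y)$ if $y\in F(x)$, and $g(x,y)=+\infty$ otherwise.

Since $y\in F(x)$ implies $F(y)\subset F(x)$, the bifunction $g$ satisfies (iii). Also $g(x,x)=0$, the function $g(x_0,\cdot)$ is bounded below, and $\{y:g(x,y)+\varepsilon d(x,y)\le0\}=F(x)$. Apply Theorem 2.1 to $g$, with $P$ a singleton and $\lambda=2\varepsilon$. Then (2.2) says exactly that $\bar x\in F(x_0)$ and $F(\bar x)=\{\bar x\}$.

**Remark 2.2.** The second inequality in (2.2) passes to every bifunction that majorizes $f_p$. The theorem thus gives stable approximate equilibria for bifunctions bounded below by $\varphi_p(y)-\varphi_p(x)$, the form used in [8], provided these differences satisfy (i), (iv) and (v).

The next example shows that both the randomization and the inequality $\lambda>\varepsilon$ are needed.

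**Example 2.1.** Let $\lambda\ge\varepsilon$, $D=\{0,1\}$, $x_0=0$, $P=[0,\lambda]$ and $f_p(x,y)=p(x-y)$. Conditions (i)–(v) hold with $\eta=\lambda$. Condition (2.2) forces $\bar x_p=0$ for $p<\varepsilon$, and $\bar x_\lambda=1$. Hence no selection is continuous on all of $P$. If $\lambda=\varepsilon$, then every selection is discontinuous at the same point $p=\varepsilon$, so (b) fails as well.

We now give three consequences of Theorem 2.1.

**Corollary 2.1.** *Assume (i)–(v), and suppose that $P$ or $D$ has doubling dimension at most $m$. For $\lambda>\varepsilon$ and $0<\alpha<1$, there is a random selection satisfying (2.2) and*

$$\mathbb E\,d(\bar x_p,\bar x_q)\le\frac{7\,\eta^{1-\alpha}}{(1-\alpha)^2(\lambda-\varepsilon)}\big(400\,m\,\rho(p,q)\big)^\alpha,\quad\forall p,q\in P.$$

*Proof.* Condition (2.1) holds for $\omega(t)=ct^\alpha$ with $c=7\eta^{1-\alpha}/((1-\alpha)(\lambda-\varepsilon))$. Put $s=400m\rho(p,q)$. By (c), the expectation is at most

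$$\int_0^\infty\min\{1,s/t\}\,c\alpha t^{\alpha-1}\,dt=\frac{cs^\alpha}{1-\alpha}.\qquad∎$$

**Corollary 2.2.** *Assume (i)–(v). Let $\lambda>\varepsilon$, and let $\nu$ be a finite Borel measure on $P$. Then there is a nonrandom Borel map $p\mapsto\bar x_p$ that satisfies (2.2) everywhere and is continuous both $\nu$-almost everywhere and at each point of a dense $G_\delta$ set. If $P$ or $D$ is doubling, one can also arrange that, for $\nu$-almost every $p$ and every $\alpha<1$,*

$$d(\bar x_p,\bar x_q)=O(\rho(p,q)^\alpha)\quad\text{as }q\to p.$$

*Proof.* The continuity points of a map between metric spaces form a $G_\delta$ set. After adding to $\nu$ a finite measure with an atom at each point of a countable dense set, it is enough to prove the almost everywhere statements.

Let $\omega$ be a large multiple of the modulus that equals $t\log^2(1/t)$ on $(0,e^{-2}]$ and is constant afterwards. Then (2.1) holds. For each $p$, almost surely, for every $k$ some event $\bigcap_{n\le k}G_n(p,1/j)$ occurs, and this implies continuity at $p$.

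In the doubling case, put $\delta_k=t_k/(12k^2)$. By (2.13) and the Borel–Cantelli lemma, almost surely $\bigcap_{n\le k}G_n(p,\delta_k)$ occurs for all large $k$. By (2.11), this implies $d(\bar x_p,\bar x_q)=O(\rho\log^4(1/\rho))$ as $\rho=\rho(p,q)\to0$.

The conditions defining the events $G_n(p,\delta)$ are jointly measurable in $(p,\theta)$. Fubini's theorem therefore gives one $\theta$ for which these conclusions hold at $\nu$-almost every $p$. ∎

The last corollary is a stable form of [2, Corollary 2.1].

**Corollary 2.3.** *In Theorem 2.1, suppose also that whenever $\inf_yf_p(x,y)<0$, there is $z\ne x$ with $f_p(x,z)+\lambda d(x,z)\le0$. Then the selection consists of exact solutions: $f_p(\bar x_p,y)\ge0$ for all $p$, $\theta$ and $y$.*

*Proof.* By (2.2), no such $z$ exists for $x=\bar x_p$. ∎

## 3. EQUILIBRIA WITHOUT STABLE SELECTIONS

We turn to the sharpness of Theorem 2.1. In this section $m$ is a positive integer, $0<\varepsilon<\lambda$, $\eta>0$, and

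$$P=[-\tfrac12,\tfrac12]^m,\qquad\rho(p,q)=\frac{6\eta}m\sum_{i=1}^m|p_i-q_i|.$$

By the usual volume argument, a ball in $P$ is covered by at most $5^m$ balls of half the radius. So $P$ has doubling dimension at most $3m$.

Call a family $(f_p)_{p\in P}$ *affine* if it satisfies (iv) and (v), the set $D$ is compact and convex in the Banach space $c_0$, $x_0=0$, and $f_p(x,y)=\varphi_p(y)-\varphi_p(x)$ with $\varphi_p$ continuous and affine on $D$. Such a family satisfies (i)–(iii), and each $f_p$ satisfies the hypotheses of Theorem A. Consider the following two-point estimate, which is weaker in form than (c):

$$\Pr\big(d(\bar x_p,\bar x_q)>\omega(t)\big)\le K\,\frac{\rho(p,q)}t,\quad\forall p,q\in P,\ t>0.\tag{3.1}$$

**Theorem 3.1.** *Let $\omega$ be a modulus.*

(a) *If $K>0$ and*

$$\frac m{192K}\int_0^{24K\eta/m}\frac{dt}{\omega(t)}>\lambda-\varepsilon,\tag{3.2}$$

*then there is an affine family for which no random selection satisfies both (2.2) and (3.1).*

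(b) *If $\int_0^1dt/\omega(t)=\infty$, then there is a single affine family for which no random selection satisfies both (2.2) and (3.1), whatever the constant $K$, and even if $\omega$ is replaced by any positive multiple of itself.*

*Proof.* For $\sigma\in\{-1,1\}^{\mathbb N}$, put

$$g\Big(\sum_{k\ge1}\sigma_k3^{-k}\Big)=(\sigma_k3^{-k})_{k\ge1}\in\ell_1.$$

If two sign sequences first differ at the index $n$, then the arguments differ by at least $3^{-n}$, and the values by at most $3\cdot3^{-n}$ in $\ell_1$. Extend $g$ affinely over the gaps of this Cantor set. We obtain a 3-Lipschitz map $g=(g_k):[-\frac12,\frac12]\to\ell_1$ with $|g_k|\le3^{-k}$.

Fix $\varepsilon'\in(0,\varepsilon)$ and positive numbers $L_k\to0$, to be specified later. Put $r=\eta/(\varepsilon-\varepsilon')$ and

$$D=[-r,r]\times\prod_{k\ge1}[-L_k,L_k]^m,$$

with the supremum metric. This is a compact convex subset of $c_0$. For $x=(u,(x_{k,i}))\in D$, define

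$$\varphi_p(x)=\varepsilon'u+\frac\eta m\sum_{k\ge1}\sum_{i=1}^mg_k(p_i)\frac{x_{k,i}}{L_k}.$$

The series converges uniformly, so $\varphi_p$ is continuous and affine. Moreover,

$$|\varphi_p-\varphi_q|\le\tfrac12\rho(p,q),\qquad\varphi_p(x)+\varepsilon\|x\|\ge(\varepsilon-\varepsilon')|u|-\tfrac\eta2.$$

Thus we have an affine family. The second estimate also shows that any point satisfying (2.2) has $|u|\le r/2$.

For an array of signs $\sigma=(\sigma_{k,i})$, let $p(\sigma)\in P$ have coordinates $\sum_k\sigma_{k,i}3^{-k}$. Changing the single sign $\sigma_{k,i}$ moves $p(\sigma)$ by the distance

$$\delta_k=12\eta\,3^{-k}/m.$$

The coefficient of $x_{k,i}$ in $\varphi_{p(\sigma)}$ is $\sigma_{k,i}\delta_k/(12L_k)$.

Consider a random selection satisfying (2.2). Call the pair $(k,i)$ *free* for $(\sigma,\theta)$ if the corresponding coordinate of $\bar x_{p(\sigma)}(\theta)$ is different from $-\sigma_{k,i}L_k$. Given finitely many free pairs, subtract $s$ from $u$, and subtract $\sigma_{k,i}s$ from each of the corresponding coordinates. For small $s>0$, the new point lies in $D$, at distance $s$ from $\bar x_{p(\sigma)}$. Applying the second inequality of (2.2), and then exhausting the free pairs, we get

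$$\sum_{(k,i)\text{ free}}\frac{\delta_k}{12L_k}\le\lambda-\varepsilon'.\tag{3.3}$$

Let $I$ be the set of all $k$ such that

$$\Pr\big(d(\bar x_p,\bar x_q)>L_k\big)\le\tfrac12\quad\text{whenever }\rho(p,q)=\delta_k.$$

Let $k\in I$, and let $\sigma,\sigma'$ differ only at $(k,i)$. If this pair is free for neither array, then $d(\bar x_{p(\sigma)},\bar x_{p(\sigma')})\ge2L_k$. Hence the two probabilities that it is free have sum at least $1/2$.

Now choose the signs independently and uniformly, and independently of $\theta$. Each pair $(k,i)$ with $k\in I$ is then free with probability at least $1/4$. Taking expectations in (3.3) gives

$$\frac m{48}\sum_{k\in I}\frac{\delta_k}{L_k}\le\lambda-\varepsilon'.\tag{3.4}$$

To prove (a), put $s_k=2K\delta_k$ for $k\ge0$, and $L_k=\omega(s_k)$. If (3.1) holds, then $I$ contains every $k\ge1$. Since $\int_{s_k}^{s_{k-1}}dt/\omega(t)\le2s_k/\omega(s_k)$, inequality (3.4) yields

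$$\frac m{192K}\int_0^{24K\eta/m}\frac{dt}{\omega(t)}\le\lambda-\varepsilon'.$$

This contradicts (3.2) if $\varepsilon'$ was chosen close enough to $\varepsilon$.

To prove (b), note that the same comparison with the integral gives $S_k:=\sum_{j=1}^k\delta_j/\omega(\delta_j)\to\infty$. Put

$$L_k=\min\big\{S_k\,\omega(\delta_k),\ \sqrt{\omega(\delta_k)}\big\}.$$

Then $L_k\to0$ and $L_k/\omega(\delta_k)\to\infty$. Also $\sum_k\delta_k/L_k=\infty$, by the Abel–Dini theorem.

For any $c,K>0$, we have $c\,\omega(2K\delta_k)\le c\max\{1,2K\}\,\omega(\delta_k)\le L_k$ for all large $k$. Thus (3.1) for the modulus $c\omega$ would put all large $k$ in $I$, which contradicts (3.4). ∎

Combining Theorems 2.1 and 3.1, we obtain the exact threshold.

**Corollary 3.1.** *Fix $0<\varepsilon<\lambda$, $\eta>0$ and a modulus $\omega$. The following are equivalent.*

(1) *Every family satisfying (i)–(v), on a complete set $D$ and over a doubling parameter space, has a random selection that satisfies (2.2), and satisfies (3.1) for some $K$ and some positive multiple of $\omega$.*

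(2) $\displaystyle\int_0^1\frac{dt}{\omega(t)}<\infty$.

**Remark 3.1.** Moduli that behave at zero like $t\log^\beta(1/t)$ are therefore attainable for $\beta>1$, and not for $0\le\beta\le1$. By Markov's inequality, no Lipschitz estimate can replace the Hölder estimate of Corollary 2.1.

**Remark 3.2.** The left side of (3.2) is at least $\eta/(8\,\omega(24K\eta/m))$, which tends to infinity as $K/m\to0$. So if (3.1) is attainable for all affine families, then $K\ge cm$, where $c>0$ depends only on $\omega$, $\eta$ and $\lambda-\varepsilon$. The linear growth in $m$ in Theorem 2.1(c) is thus optimal, and no estimate of this form holds uniformly without a dimension hypothesis.

The sets $D$ in Theorem 3.1 are not doubling. When $D$ is doubling, we have proved that the integral condition is sufficient, but we do not know whether it is necessary.
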